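# Sharp Lower Bounds for the Local Rate of Alternating Least Squares Optimisation for Rank-One Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix, the alternating least squares (ALS) method for rank-one approximation has the rate $\lambda^2$, where $\lambda$ is the ratio of the second to the first singular value. We determine how much faster it can be for real $n\times\dots\times n$ tensors of order $d\ge3$. At a nondegenerate local minimiser, let $\lambda$ be the largest such ratio among the matrices obtained by contracting the tensor with all but two factors. Let $\rho$ be the asymptotic rate per sweep of the slowest ALS sequences with this limit. We prove
$$\frac{\rho}{(1-\rho)^{d/(d-2)}}\ \ge\ \frac{c_d}{n}\cdot\frac{\lambda^2}{(1-\lambda^2)^{d/(d-2)}} .$$
For all $n\ge2$ and $0<\lambda<1$ we construct tensors with ratio at least $\lambda$ that attain this bound up to a factor depending only on $d$. In particular, for large $n$ an arbitrarily small singular value gap is compatible with an arbitrarily small asymptotic rate. For $d\ge4$, reordering the modes can change $1-\rho$ by a factor of order $n^{1-2/d}$, and by no more.

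**Keywords:** rank-one approximation, alternating least squares optimisation, rate of convergence, block Gauss–Seidel method, numerical range.

**MSC:** 15A69, 15A60, 65F10, 65K05.

## 1 Introduction

Let $\mathcal V=\bigotimes_{\mu=1}^d\mathbb R^{n_\mu}$, $n_\mu\ge2$, carry the Euclidean inner product, and let $b\in\mathcal V$. The rank-one approximation problem is to minimise
$$f(v)=\tfrac12\|b-v\|^2,\qquad v=q_1\otimes\dots\otimes q_d .$$
A micro step of the ALS method minimises $f$ over one factor. A sweep treats $q_1,\dots,q_d$ in turn, and $v_k$ denotes the tensor after $k$ sweeps.

Let $v^*=\sigma\,p_1\otimes\dots\otimes p_d$ be a critical point with $\sigma>0$ and $\|p_\mu\|=1$. We call $v^*$ *regular* if the Hessian of $f$ on the manifold of rank-one tensors is positive definite at $v^*$. The *rate* at a regular point is
$$\rho:=\sup\ \limsup_{k\to\infty}|\tan\angle[v^*,v_k]|^{1/k},$$
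where the supremum is taken over all ALS sequences with limit $v^*$.

Contracting $b$ with all factors of $v^*$ except $p_\nu$ and $p_\mu$ gives a matrix $M_{\nu,\mu}:\mathbb R^{n_\nu}\to\mathbb R^{n_\mu}$. Espig and Khachatryan [4] base their analysis on these matrices. They write each micro step as a step of the power method for $MM^T$, where $M$ is such a matrix formed at the current iterate. They also show that $\sigma$ is the largest singular value of $M_{\nu,\mu}$ at a best approximation, and that it is simple if the approximation is isolated. This suggests comparing $\rho$ with
$$\lambda:=\max_{\nu\ne\mu}\frac{\sigma_2(M_{\nu,\mu})}{\sigma_1(M_{\nu,\mu})}.$$
For $d=2$ one has $\rho=\lambda^2$. For $d\ge3$, the examples in [4] converge superlinearly when $b$ is orthogonally decomposable, and there $\lambda=0$. We ask how much of this speed can survive when $\lambda>0$.

Earlier work mostly bounds the error from above. Local linear convergence goes back to Zhang and Golub [17], and Uschmajew [16] proved convergence of the whole sequence. Hu and Li [9] obtained an explicit sublinear rate for all tensors and R-linear convergence for almost all of them. Orders of convergence for orthogonally decomposable tensors are given in [8]. Oseledets, Rakhuba and Uschmajew [12] recover the exact rate for matrices and note that their technique does not yet extend to higher order.

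For the linear Gauss–Seidel method, upper bounds, slow examples and the effect of reordering are studied in [13, 14, 15]. The lower bounds there say that some instance is slow. The bound below holds for every instance, and the main work is to construct fast instances that attain it. We know of no earlier sharp bound of this kind for $d\ge3$.

**Notation 1.1.** From now on $d\ge3$, and
$$\alpha:=1-\frac2d,\quad \theta:=\frac{\alpha\pi}2,\quad t:=\tan\theta=\cot\frac\pi d,\quad \omega:=e^{2\pi i/d},\quad \Phi(z):=\frac{z}{(1-z)^{1/\alpha}} .$$
The sector $\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|\le t\operatorname{Re}\zeta\}$ is denoted by $\Sigma$. Positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\operatorname{spr}$ and $\mathcal W$ for the spectral norm, Frobenius norm, spectral radius and numerical range of a matrix. Inequalities between Hermitian matrices refer to the semidefinite order.

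Two small examples show that $\rho$ can lie on either side of $\lambda^2$.

**Example 1.2.** Let $p,q\in\mathbb R^2$ be orthonormal and
$$b=p\otimes p\otimes p-a_1\,p\otimes q\otimes q-a_2\,q\otimes p\otimes q-a_3\,q\otimes q\otimes p,\qquad A=\begin{pmatrix}1&a_3&a_2\\a_3&1&a_1\\a_2&a_1&1\end{pmatrix}.$$
If $A>0$, Section 2 shows that $p\otimes p\otimes p$ is regular, that $\lambda=\max_j|a_j|$, and that $\rho$ is the largest modulus of a root of
$$z^2-(a_1^2+a_2^2+a_3^2-a_1a_2a_3)\,z+a_1a_2a_3. \tag{1}$$
The choice $a_1=a_2=a_3=-\lambda$ with $0<\lambda<\frac12$ is the tensor $b_\lambda$ of [4]. Then (1) gives the rate stated there,
$$\rho=\tfrac\lambda2\Big(3\lambda+\lambda^2+\sqrt{(3\lambda+\lambda^2)^2+4\lambda}\Big)>\lambda^2 .$$

**Example 1.3.** Now let $0<\lambda<1$, $a_2=\lambda$ and $a_1=a_3=\lambda^{3/2}/(2-\lambda)$. Then (1) has the double root
$$\rho=\frac{\lambda^2}{2-\lambda}<\lambda^2 .$$
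Here $A>0$, because $a_3<1$ and $\det A=(1-\rho)^2$. So the middle mode accelerates the power method between the other two.

Our main result gives the exact extent of this acceleration. Let $0<\rho_*\le\lambda_*^2<1$. The least $n$ for which some tensor in $(\mathbb R^n)^{\otimes d}$ has a regular point with $\lambda\ge\lambda_*$ and $\rho\le\rho_*$ satisfies
$$n\ \asymp\ \frac{\Phi(\lambda_*^2)}{\Phi(\rho_*)}=\frac{\lambda_*^2}{\rho_*}\left(\frac{1-\rho_*}{1-\lambda_*^2}\right)^{d/(d-2)}. \tag{2}$$
The lower bound is Theorem 3.5. The construction is Theorem 4.8, where the regular point is the unique best approximation. It is also observed in [4] that the ordering of the modes can change the limit. Theorem 4.10 determines how much it can change the rate at a fixed regular limit.

Several tools are classical. Lemma 3.1 is a form of the sector condition for products of projections, see [3] and the sharp description in [10]. Lemma 3.3 leads to a finite-dimensional analogue of results on sectorial Volterra operators [7], and our Toeplitz matrices are modelled on the standard example of fractional integration. Lemma 4.2 adapts Brauer's deflation [1].

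## 2 The Alternating Least Squares Algorithm

A sweep performs, for $\mu=1,\dots,d$, the update
$$q_\mu\leftarrow\frac{g_\mu}{\prod_{\nu\ne\mu}\|q_\nu\|^2},\qquad g_\mu:=(q_1\otimes\dots\otimes q_{\mu-1}\otimes I\otimes q_{\mu+1}\otimes\dots\otimes q_d)^Tb .$$
At a critical point $v^*$ we have $M_{\nu,\mu}p_\nu=\sigma p_\mu$. Let the columns of $Q_\mu$ be an orthonormal basis of $p_\mu^\perp$. Define a symmetric block matrix $A$ of size $N:=\sum_\mu(n_\mu-1)$ by
$$A_{\mu\mu}:=I,\qquad A_{\mu\nu}:=-\sigma^{-1}Q_\mu^TM_{\nu,\mu}Q_\nu\quad(\nu\ne\mu). \tag{3}$$
Write $A=I+L+L^T$ with $L$ strictly block lower triangular. Let $\gamma$ be the least eigenvalue of $A$, and put $G:=-(I+L)^{-1}L^T$. The following reduction to the Gauss–Seidel method is standard, cf. [5, 17].

**Lemma 2.1.** *The point $v^*$ is regular if and only if $A>0$. In that case*
$$\lambda=\max_{\nu\ne\mu}\|A_{\mu\nu}\|\le1-\gamma,\qquad \|A\|\le d,\qquad \rho=\operatorname{spr}G,$$
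*and every eigenvalue $z$ of $G$ satisfies*
$$1-|z|\asymp|1-z|\gtrsim\gamma. \tag{4}$$

*Proof.* Use the coordinates $q_\mu=p_\mu+Q_\mu x_\mu$. By multilinearity,
$$\psi(x):=\frac{\langle b,\bigotimes q_\mu\rangle}{\prod\|q_\mu\|}=\sigma\big(1-\tfrac12x^TAx\big)+O(\|x\|^3).$$
For $v=s\bigotimes(q_\mu/\|q_\mu\|)$ we have $2f(v)=\|b\|^2+(s-\psi)^2-\psi^2$. Hence the Hessian is $1\oplus\sigma^2A$.

Let $A>0$. The principal submatrix on two blocks has least eigenvalue $1-\|A_{\mu\nu}\|$. So $\|A_{\mu\nu}\|\le1-\gamma$, and $\|A\|\le d$. The formula for $\lambda$ follows from $M_{\nu,\mu}=\sigma(p_\mu p_\nu^T-Q_\mu A_{\mu\nu}Q_\nu^T)$.

Let $Gx=zx$ with $\|x\|=1$, and put $l=x^*Lx$. Then $z=-\bar l/(1+l)$, so
$$1-z=\frac{x^*Ax}{1+l},\qquad 1-|z|^2=\frac{x^*Ax}{|1+l|^2}.$$
Since $\frac12\le\operatorname{Re}(1+l)\le|1+l|\le d$, this proves (4). In particular $\operatorname{spr}G<1$.

A micro step replaces $x_\mu$ by
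$$\frac{Q_\mu^Tg_\mu}{p_\mu^Tg_\mu}=-\sum_{\nu\ne\mu}A_{\mu\nu}x_\nu+O(\|x\|^2).$$
Thus a sweep has the fixed point $x=0$ with derivative $G$. After each sweep $s=\psi(x)$, and $|\tan\angle[v^*,v]|\sim\|x\|$ as $x\to0$. By the linear convergence theorem [11, 10.1.4], if the derivative at a fixed point has spectral radius below one, that radius is the supremum of the root convergence factors of the sequences converging to the point. Hence $\rho=\operatorname{spr}G$. ∎

Global optimality puts no further restriction on $A$.

**Lemma 2.2.** *Let $A>0$ be a real symmetric matrix with $d$ identity diagonal blocks of sizes $n_\mu-1$. There is $b\in\mathcal V$ whose best rank-one approximation is unique and regular, and has the matrix $A$ in (3).*

*Proof.* Put $\delta=\gamma/2$. The matrix $(A-\delta I)/(1-\delta)$ is positive definite with identity diagonal blocks. So its blocks are $V_\mu^TV_\nu$ for some isometries $V_\mu:\mathbb R^{n_\mu-1}\to\mathbb R^N$. For $q_\mu=(s_\mu,x_\mu)\in\mathbb R\times\mathbb R^{n_\mu-1}$ set
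$$W_\mu=\begin{pmatrix}s_\mu&-(V_\mu x_\mu)^T\\V_\mu x_\mu&s_\mu I\end{pmatrix},\qquad \Big\langle b,\bigotimes q_\mu\Big\rangle:=\delta\prod_\mu s_\mu+(1-\delta)\,[W_1\cdots W_d]_{11}.$$
The matrix $W_\mu$ is $s_\mu I$ plus a skew matrix of norm $\|x_\mu\|$, so $\|W_\mu\|=\|q_\mu\|$. On unit vectors the form therefore has modulus at most $1$, with equality only if all $|s_\mu|=1$. Hence $e_1\otimes\dots\otimes e_1$ is the unique best approximation. For $s_1=\dots=s_d=1$ the form equals $1-\sum_{\mu<\nu}x_\mu^TA_{\mu\nu}x_\nu+O(\|x\|^3)$, which gives (3). ∎

It is convenient to eliminate the last mode.

**Definition 2.3.** A *sweep matrix* is a real square matrix $T$ whose indices carry labels in $\{1,\dots,d-1\}$, such that $T_{ii}=1$ and an off-diagonal entry $T_{ij}$ vanishes unless $i$ has a larger label than $j$. Put $\hat T:=T+T^T-I$. A pair $(T,S)$ is *admissible* if $S$ is real symmetric and $0<S\le\hat T$. Its *size* is that of $T$. Its *values* are the eigenvalues of $S^{-1}T$, counted with algebraic multiplicity.

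Direct sums of sweep matrices are sweep matrices.

**Lemma 2.4.** *Let $A$ be as in Lemma 2.2, let $T$ be the part of $I+L$ on the first $d-1$ blocks, and write*
$$A=\begin{pmatrix}\hat T&\Gamma^T\\\Gamma&I\end{pmatrix},\qquad S:=\hat T-\Gamma^T\Gamma .$$
*Then $(T,S)$ is admissible, and $\operatorname{spr}G$ is the maximum of $|1-1/\kappa|$ over its values $\kappa$. Conversely, after sorting the indices by label, every admissible pair of size $m$ arises in this way from a matrix whose blocks, possibly empty, have size at most $m$.*

*Proof.* The matrix $S$ is a Schur complement of $A$, so $A>0$ if and only if $S>0$. The range of $G$ consists of vectors $(x,-\Gamma x)$. On such a vector, the next sweep solves
$$Tx_{\rm new}=(I-T^T+\Gamma^T\Gamma)x=(T-S)x .$$
So $G$ and $I-T^{-1}S$ have the same nonzero eigenvalues. For the converse take $\Gamma=(\hat T-S)^{1/2}$. ∎

**Remark 2.5.** Blocks can be enlarged by adding indices that are coupled to no others. This only adds zero eigenvalues to $G$.

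## 3 Convergence Analysis

In this section $v^*$ is regular, $(T,S)$ is the pair from Lemma 2.4, and $K:=S^{-1/2}TS^{-1/2}$. We show that $\|K\|$ is large when $\gamma$ is small, and then bound $\|K\|$ in terms of the spectrum of $K$.

**Lemma 3.1.** *We have $\mathcal W(K)\subset\Sigma\setminus\{0\}$ and $1/\gamma\lesssim\|K\|$.*

*Proof.* Let $(y_j)_{j\in\mathbb Z/d}$ be complex vectors, and write $y_j=d^{-1/2}\sum_l\omega^{lj}\tilde y_l$. Parseval's identity gives
$$\sum_{j\in\mathbb Z/d}(y_j-y_{j-1})^*y_j=\sum_{l=1}^{d-1}(1-\omega^l)\,\|\tilde y_l\|^2\ \in\Sigma. \tag{5}$$
Given a complex vector $x$, let $x^{(\mu)}$ be its part with label $\mu$. Put $u_\mu=\hat T^{1/2}x^{(\mu)}$, $y_0=0$, and $y_j=u_1+\dots+u_j$ for $1\le j<d$. The left side of (5) is $\sum_{\mu\ge\nu}u_\mu^*u_\nu=x^*Tx$. Moreover,
$$\operatorname{Re}x^*Tx=\tfrac12x^*(I+\hat T)x\ge\tfrac12\|x\|^2. \tag{6}$$
This proves the first claim, and also $\|S^{-1}\|\le2\|K\|$.

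Next, $\|\Gamma\|^2\le\|\hat T\|\le d-1$, and $\|S^{-1}\|\ge1$ because $S_{11}\le1$. The identity
$$A^{-1}=\begin{pmatrix}I\\-\Gamma\end{pmatrix}S^{-1}\begin{pmatrix}I&-\Gamma^T\end{pmatrix}+(0\oplus I)$$
therefore gives $1/\gamma\le(d+1)\|S^{-1}\|$. ∎

**Lemma 3.2.** *We have $\lambda^2\le\|L\|_F^2\le dN\rho/(1-\rho)$.*

*Proof.* The first inequality is clear. The matrix $(I-G)^{-1}=A^{-1}(I+L)$ has trace $\frac12(\operatorname{tr}A^{-1}+N)$, and $\operatorname{tr}A=N$. So the eigenvalues $z_j$ of $G$ satisfy
$$\sum_j\frac{z_j}{1-z_j}=\frac12\operatorname{tr}\big(A^{-1}(A-I)^2\big)\ge\frac{\|A-I\|_F^2}{2d}=\frac{\|L\|_F^2}d .$$
Each term on the left has modulus at most $\rho/(1-\rho)$. ∎

We use the theorem of Crouzeix and Palencia [2]: if $h$ is holomorphic near the numerical range of a matrix $X$, then
$$\|h(X)\|\le(1+\sqrt2)\sup_{\mathcal W(X)}|h|. \tag{7}$$

**Lemma 3.3.** *Let $\zeta_1,\dots,\zeta_m$ be interior points of $\Sigma$ of modulus at most $R$, put $s_j=\zeta_j^{1/\alpha}$, and let*
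$$h(\zeta)=\prod_{j=1}^m\frac{\zeta^{1/\alpha}-s_j}{\zeta^{1/\alpha}+\bar s_j}.$$
*If $\mathcal W(X)\subset\Sigma\setminus\{0\}$ and $\|h(X)\|\le\frac12$, then $\|X\|\le20\,m^\alpha R$.*

*Proof.* For $\zeta\in\Sigma\setminus\{0\}$, the number $s=\zeta^{1/\alpha}$ has nonnegative real part. So each factor of $h$ has modulus at most $1$.

The distance of a factor from $1$ is $2\operatorname{Re}s_j/|s+\bar s_j|$, which is at most $4R^{1/\alpha}/|s|$. This is immediate if $|s|\ge2R^{1/\alpha}$, and otherwise it holds because the distance is at most $2$. With $y=m^\alpha R/|\zeta|$ we get
$$|1-h(\zeta)|\le\min\{2,4y^{1/\alpha}\}\le4y .$$
By (7), $\|X(I-h(X))\|\le10\,m^\alpha R$. Finally, $\|(I-h(X))^{-1}\|\le2$. ∎

The next estimate is of the type developed by Gil' [6].

**Lemma 3.4.** *If $\operatorname{spr}X\le\frac14$, then $\|X^m\|\le2^{-m}\exp(8\|X\|_F^2)$ for all $m\ge1$.*

*Proof.* Take $X$ in lower triangular Schur form. Entrywise, $|X|\le\frac14I+U$, where $U$ is nonnegative and strictly lower triangular with $\|U\|_F\le\|X\|_F$. If $r_i$ is the norm of the $i$-th row of $U$, then $|(Ux)_i|^2\le r_i^2\sum_{j<i}|x_j|^2$. Iteration gives
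$$\|U^k\|^2\le\sum_{i_1>\dots>i_k}r_{i_1}^2\cdots r_{i_k}^2\le\frac{\|X\|_F^{2k}}{k!}\le16^{-k}\exp(16\|X\|_F^2).$$
Now expand $(\frac14I+U)^m$ by the binomial theorem. ∎

**Theorem 3.5.** *Let $d\ge3$. At every regular point of every $b\in\mathcal V$,*
$$1-\rho\ \lesssim\ (1+N\rho)^\alpha\,\gamma\qquad\text{and}\qquad\Phi(\lambda^2)\ \lesssim\ N\,\Phi(\rho).$$

*Proof.* Put
$$h_0(\zeta)=\frac{\zeta^{1/\alpha}-1}{\zeta^{1/\alpha}+1},\qquad h_1(\zeta)=\frac{h_0(\zeta)}{1-1/\zeta}.$$
The function $h_1$ is holomorphic near $\Sigma\setminus\{0\}$, and on this set it is bounded by a constant $C_0\ge1$. Let $\rho_0=1/(4C_0)$. By Lemma 3.1, the first claim follows from
$$\|K\|\lesssim\frac{(1+N\rho)^\alpha}{1-\rho}. \tag{8}$$

Suppose that $\rho\ge\rho_0$. The matrix $K+I$ has at most $N$ eigenvalues. They lie in the interior of $\Sigma$ and have modulus at most $2/(1-\rho)$. Use them, with multiplicities, as the points $\zeta_j$ in Lemma 3.3. Then $h(K+I)=0$ by the Cayley–Hamilton theorem, and (8) follows.

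Suppose that $\rho<\rho_0$, and let $X=h_0(K)=h_1(K)(I-K^{-1})$. Then $\operatorname{spr}X\le C_0\rho\le\frac14$. We have
$$I-K^{-1}=(I-\hat T+\Gamma^T\Gamma)+S^{1/2}T^{-1}(T-I)S^{1/2}.$$
Here $\|S\|\le d$ and $\|\Gamma\|^2\le d$, and $\|T^{-1}\|\le2$ by (6). So (7) and Lemma 3.2 give
$$\|X\|_F^2\lesssim\|L\|_F^2\lesssim N\rho .$$
By Lemma 3.4, $\|X^m\|\le\frac12$ for some $m\lesssim1+N\rho$. Lemma 3.3, applied to $K$ with $\zeta_1=\dots=\zeta_m=1$, again yields (8).

Since $\gamma\le1-\lambda^2$, the first claim gives
$$\Big(\frac{1-\rho}{1-\lambda^2}\Big)^{1/\alpha}\lesssim1+N\rho .$$
Also $\lambda^2\lesssim N\rho$, by Lemma 3.2 if $\rho\le\frac12$ and trivially otherwise. Hence $\lambda^2(1+N\rho)\lesssim N\rho$, and the second claim follows. ∎

## 4 Extremal Examples

The pair $(1,\,1-\lambda^2)$ of size one describes the power method between modes $1$ and $d$. Its value is $1/(1-\lambda^2)$. We enlarge this pair so that all values become small, without weakening the coupling between the two modes.

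### 4.1 Example 1: Splitting a value into three

**Definition 4.1.** An *extension* of an admissible pair $(T,S)$ is a pair $(T\oplus T_1,S')$, where $T_1$ is a possibly empty sweep matrix and $0<S'\le S\oplus\hat T_1$. For $\kappa\ge1$, a *$\kappa$-pair* is an extension of $(1,1/\kappa)$, whose single index has label $1$. For $R>1$, let $\mathcal N(\kappa,R)$ be the least size of a $\kappa$-pair with all values in $[1,R]$.

Extensions are admissible, and an extension of an extension is an extension.

**Lemma 4.2.** *Let $\kappa\ge1$ be a real value of an admissible pair $(T,S)$, and let $(1\oplus T_1,S_1)$ be a $\kappa$-pair. Then $(T,S)$ has an extension $(T\oplus T_1,S')$ in which one copy of $\kappa$ is replaced by the values of $(1\oplus T_1,S_1)$, and all other values are unchanged.*

*Proof.* Choose a real $x$ with $Tx=\kappa Sx$ and $x^TTx=1$. Define the rectangular matrices $\Xi=x\oplus I$ and $\Pi=(Tx)\oplus I$, so that $\Pi^T\Xi=I$. Put
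$$\Delta=(\kappa^{-1}\oplus\hat T_1)-S_1\ge0,\qquad T'=T\oplus T_1,\qquad S'=(S\oplus\hat T_1)-\Pi\Delta\Pi^T .$$
Then $T'\Xi=\Pi(1\oplus T_1)$ and $S'\Xi=\Pi S_1$. So the range of $\Xi$ is invariant under $T'^{-1}S'$, which acts there as $(1\oplus T_1)^{-1}S_1$.

The matrix $T'^{-1}\Pi$ has the same range as $\Xi$. Hence the map induced on the quotient is the one induced by $T^{-1}S$ modulo $x$. This gives the asserted spectrum and shows that $S'$ is invertible. Finally,
$$S'=\Big(\Big(S-\frac{Sxx^TS}{x^TSx}\Big)\oplus0\Big)+\Pi S_1\Pi^T\ge0,$$
so $0<S'\le S\oplus\hat T_1$. ∎

**Lemma 4.3.** *There are absolute constants $\kappa_*>1$ and $q\in(0,1)$ with the following property. For every $\kappa>1$ there is a $\kappa$-pair of size three with a triple value $\kappa'\in(1,\kappa)$, where*
$$\kappa'-1\le\frac{\kappa-1}3\Big(1+2(\kappa-1)^{1/9}\Big)\le\frac{\kappa-1}2\quad\text{if }\kappa\le\kappa_*,\qquad\kappa'=q\kappa\quad\text{if }\kappa>\kappa_* .$$

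*Proof.* Let $\kappa=1+\frac32x$ with $x>0$ small. Set
$$a=x^{2/3},\quad w=-\big(\tfrac34+x^{1/4}\big)x^{4/3},\quad u=a+w,\quad y=\tfrac12(x+ua),\quad\beta=y^2-uw .$$
Then $y=\frac x2+O(x^{4/3})$ and $\beta=x^2+x^{9/4}+O(x^{7/3})$. With the labels $1,1,2$, and real $g_1,g_2$ to be chosen, let
$$T=\begin{pmatrix}1&0&0\\0&1&0\\0&a&1\end{pmatrix},\qquad Z=\begin{pmatrix}-x&g_1&g_2\\g_1&y&u\\g_2&w&y\end{pmatrix}.$$
The matrix $T+Z$ is symmetric. With $P=g_1^2+g_2^2$ and $Q=g_1g_2$,
$$\det(Z-\zeta T)=-(x+\zeta)(\zeta^2-x\zeta+\beta)-P(y-\zeta)+Q(u+w-a\zeta).$$
This equals $-\zeta^3$ if
$$Q=\frac{x\beta+y(\beta-x^2)}{u+w-ay},\qquad P=\beta-x^2+aQ .$$
These numbers satisfy $Q=O(x^{7/3})$ and $P\sim x^{9/4}$. So $P\ge2|Q|$ for small $x$, and real solutions $g_1,g_2=O(x^{9/8})$ exist. For them $T^{-1}Z$ is nilpotent.

Put $\kappa'=1+\frac x2+x^{10/9}$ and $S=(T+Z)/\kappa'$. For small $x$ we have $S>0$, and $(T,S)$ has the triple value $\kappa'$. It is a $\kappa$-pair, because
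$$\kappa'\Big(\kappa^{-1}\oplus\begin{pmatrix}1&a\\a&1\end{pmatrix}\Big)-(T+Z)=x^{10/9}I+O(x^{9/8})\ge0 .$$
This proves the claim for $\kappa\le\kappa_*$, if $\kappa_*$ is close enough to $1$.

For $\kappa>\kappa_*$, take the pair built for $\kappa_*$ and multiply its matrix $S$ by $\kappa_*/\kappa$. The result is a $\kappa$-pair with triple value $q\kappa$, where $q=\kappa_*'/\kappa_*$. ∎

**Corollary 4.4.** *Define $r>0$ by $q^{-r}=3$. For $1<R\le\kappa$,*
$$\mathcal N(\kappa,R)\lesssim\frac{\kappa-1}{R-1}\Big(\frac\kappa R\Big)^r .$$
*Consequently, for all $\kappa\ge1$ and $R>1$,*
$$\mathcal N(\kappa,R)\lesssim\frac R{R-1}\max\{1,\kappa/R\}^{r+1}. \tag{9}$$

*Proof.* Let $\kappa_0=\kappa$ and $\kappa_{j+1}=\kappa_j'$. This sequence decreases to $1$. By Lemmas 4.2 and 4.3 there is a $\kappa$-pair of size $3^j$ with all values equal to $\kappa_j$. For every $j$,
$$3\le\frac{\kappa_j-1}{\kappa_{j+1}-1}\Big(\frac{\kappa_j}{\kappa_{j+1}}\Big)^r(1+\varepsilon_j),$$
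where $\varepsilon_j=2(\kappa_j-1)^{1/9}$ if $\kappa_j\le\kappa_*$, and $\varepsilon_j=0$ otherwise. The sum of the $\varepsilon_j$ is bounded by a fixed geometric series.

Let $l$ be the last index with $\kappa_l\ge R$. Then $\mathcal N(\kappa,R)\le3^{l+1}$, and multiplying the inequalities for $j<l$ gives the first bound. It implies (9), since $\mathcal N(\kappa,R)=1$ for $\kappa\le R$. ∎

### 4.2 Example 2: Tensors that attain the lower bound

Corollary 4.4 has the right order as $R\to1$, but it does not give the exponent required in (2). To obtain that exponent we must use the full opening of $\Sigma$. Write
$$B_y=\begin{pmatrix}1&y\\-y&1\end{pmatrix}.$$

**Lemma 4.5.** *There is $c_0\in(0,1/t]$, depending only on $d$, with the following property. For every $y\in[0,t)$ there are a sweep matrix $T_y$ of size $d-1$ and a real invertible matrix $\Psi_y$ such that*
$$\Psi_y^TT_y\Psi_y=B_y\oplus U_y,\qquad\Psi_y^T\hat T_y\Psi_y\ge c_0(t-y)I,$$
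*where $U_y$ is unit lower triangular of size $d-3$.*

*Proof.* For $s\in[0,1]$, let $T(s)$ be unit lower triangular with all entries below the diagonal equal to $s$. Give index $\mu$ the label $\mu$. Then $\hat T(s)\ge(1-s)I$, and the symmetric part $H$ of $T(s)$ lies between $\frac12I$ and $\frac d2I$. Therefore
$$y(s):=\max_{x\in\mathbb C^{d-1},\,\|x\|=1}\frac{|\operatorname{Im}x^*T(s)x|}{\operatorname{Re}x^*T(s)x}$$
is Lipschitz continuous, with $y(0)=0$. For $x_\mu=\omega^\mu-\omega^{\mu-1}$ one finds $x^*T(1)x=d(1-\omega)$, so $y(1)\ge t$. Choose $s$ with $y(s)=y$ and put $T_y=T(s)$. Then $t-y\lesssim1-s$.

The matrix $H^{-1/2}T_yH^{-1/2}$ is the identity plus a skew matrix of norm $y$. It is orthogonally similar to $B_y\oplus B$, where $B-I$ is skew of norm at most $t$.

The leading principal minors of $B$ are positive. So $B=B'B''$, with $B'$ unit lower triangular and $B''$ upper triangular with positive diagonal. Then $(B'')^{-T}B(B'')^{-1}$ is lower triangular with positive diagonal, and a diagonal congruence makes it unit lower triangular.

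These last two congruences depend continuously on $B$, which ranges over a compact set. Hence the product $\Psi_y$ of all the transformations satisfies $\|\Psi_y^{-1}\|\lesssim1$. This gives the second claim. ∎

The next lemma supplies a matrix with bounded eigenvalues and a large quadratic form. Property (c) will carry the coupling between modes $1$ and $d$. Property (d) will control the additional values caused by the blocks $U_y$.

**Lemma 4.6.** *For every $\varepsilon\in(0,1]$ there is a real lower triangular matrix $K$ of size $2m\lesssim1/\varepsilon$ with the following properties. Here $H$ and $J$ are its symmetric and skew parts, and $E:=tH+iJ$.*

(a) *The diagonal entries of $K$ lie in $[1,C]$.*

(b) *$E\ge cI$. In particular $H>0$.*

(c) *There is a real unit vector $\xi$ with $J\xi=0$ and $\xi^TH\xi\gtrsim\varepsilon^{-\alpha}$.*

(d) *The eigenvalues $\beta_j$ of $E^{-1/2}HE^{-1/2}$ satisfy $\sum_j\beta_j^{r+1}\lesssim m$.*

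*Proof.* **The symbol.** Let $\eta=(1-\alpha)/(r+2)$. Since $\alpha\ge\frac13$, we have $\eta\le\alpha$ and $\alpha+\eta<1$. For $|\zeta|<1$ define, with principal powers,
$$g(\zeta)=\left(\frac{1+s^\eta}{1+(\varepsilon s)^\eta}\right)^{\alpha/\eta},\qquad s=\frac{1+\zeta}{1-\zeta}.$$
This function is holomorphic, has real Taylor coefficients, and extends continuously to the closed disc. Also $1\le g(0)\le2^{\alpha/\eta}$.

For $\zeta=e^{i\varphi}$ we have $s=\pm iw$, where $w=|\cot(\varphi/2)|$. Let $\hat w$ be the point of $[1,1/\varepsilon]$ nearest to $w$. Then $|g|\asymp\hat w^\alpha$.

The function $a(u)=\arg(1+ue^{i\eta\pi/2})$ is increasing on $(0,\infty)$. It satisfies $a(u)\asymp\min\{1,u\}$ and $a(u)+a(1/u)=\eta\pi/2$. Hence
$$|\arg g|=\frac\alpha\eta\big(a(w^\eta)-a((\varepsilon w)^\eta)\big)\lesssim\min\{1,(\varepsilon w)^{-\eta}\},$$
$$\theta-|\arg g|=\frac\alpha\eta\big(a(w^{-\eta})+a((\varepsilon w)^\eta)\big)\asymp\hat w^{-\eta}+(\varepsilon\hat w)^\eta .$$
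So the function $h:=t\operatorname{Re}g-|\operatorname{Im}g|=|g|\sin(\theta-|\arg g|)/\cos\theta$ satisfies
$$h\gtrsim\hat w^{\alpha-\eta}\ge1,\qquad\frac1h\lesssim\varepsilon^\alpha\max\{1,(\varepsilon w)^{-\alpha-\eta}\},\qquad\frac{(\operatorname{Im}g)^2}h\lesssim\varepsilon^{-\alpha}\min\{1,(\varepsilon w)^{-2\eta}\}. \tag{10}$$

**The Toeplitz matrix.** Let $m=\lceil\Lambda/\varepsilon\rceil$, where $\Lambda\ge1$ is fixed below. Identify $x\in\mathbb C^m$ with the polynomial $\sum_{j=0}^{m-1}x_j\zeta^j$. For a function $\psi$ on the unit circle, define $\mathcal T(\psi)$ by
$$y^*\mathcal T(\psi)x=\frac1{2\pi}\int_0^{2\pi}\psi\,x\,\bar y\,d\varphi .$$
The matrix $K_1=\mathcal T(g)$ is real and lower triangular with diagonal $g(0)$. Its symmetric and skew parts are $H_1=\mathcal T(\operatorname{Re}g)$ and $J_1=\mathcal T(i\operatorname{Im}g)$. Thus $tH_1+iJ_1\ge\mathcal T(h)$.

Let $u=m^{-1/2}(1,\dots,1)^T$, and let $\mathsf P$ be the probability measure $|u(e^{i\varphi})|^2d\varphi/2\pi$. Since $|u(e^{i\varphi})|^2\le1/(m\sin^2(\varphi/2))$, the variable $\varepsilon w$ has density at most $1/\Lambda$ under $\mathsf P$. From (10), with constants independent of $\Lambda$,
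$$I_1:=\int\frac{d\mathsf P}h\lesssim\varepsilon^\alpha,\qquad I_2:=\int\frac{(\operatorname{Im}g)^2}h\,d\mathsf P\lesssim\varepsilon^{-\alpha}\big(\Lambda^{-1/2}+\Lambda^{-\eta}\big).$$
The first bound uses $\alpha+\eta<1$. For the second, split the integral at $\varepsilon w=\sqrt\Lambda$. Now fix $\Lambda$, depending only on $d$, so that
$$\delta:=\sqrt{I_1I_2}\le\frac1{4(t+1)}.$$

**The correction.** Put $u'=J_1u$, which is orthogonal to $u$, and define
$$X=uu'^T-u'u^T,\qquad K=\begin{pmatrix}K_1&0\\2X&K_1\end{pmatrix},\qquad\xi=\frac1{\sqrt2}\begin{pmatrix}u\\u\end{pmatrix}.$$
Then (a) holds. Since $X$ is skew, $J$ has diagonal blocks $J_1$ and off-diagonal blocks $X$. As $Xu=-u'$, we get $J\xi=0$. By the Cauchy–Schwarz inequality,
$$\xi^TH\xi=\int\operatorname{Re}g\,d\mathsf P\ge\frac1t\int h\,d\mathsf P\ge\frac1{tI_1}.$$
This proves (c).

Write $\|x\|_h^2=x^*\mathcal T(h)x$. The Cauchy–Schwarz inequality also gives $|u^Tx|\le I_1^{1/2}\|x\|_h$ and $|u'^Tx|\le I_2^{1/2}\|x\|_h$. Hence
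$$|2y^*Xx|\le2\delta\big(\|x\|_h^2+\|y\|_h^2\big).$$
For every vector $z$ we have $z^*Ez=t\operatorname{Re}z^*Kz-\operatorname{Im}z^*Kz$. It follows that
$$E\ge\tfrac12\big(\mathcal T(h)\oplus\mathcal T(h)\big),\qquad H\le(H_1\oplus H_1)+E. \tag{11}$$
Together with (10), this proves (b).

For (d), let $\ell\ge1$. Where $w\le\ell$, (10) gives $\operatorname{Re}g\lesssim\ell^\eta h$. The integral of $\operatorname{Re}g$ over the remaining arc is at most $C\int_\ell^\infty w^{\alpha-2}dw\lesssim\ell^{\alpha-1}$. By (11) and (b),
$$E^{-1/2}HE^{-1/2}\le C\ell^\eta I+F_\ell,\qquad F_\ell\ge0,\qquad\operatorname{tr}F_\ell\lesssim m\ell^{\alpha-1}.$$
By the min-max principle, at most $\operatorname{tr}F_\ell$ of the $\beta_j$ exceed $C\ell^\eta+1$. Since $(1-\alpha)/\eta=r+2$, the number of $\beta_j$ above any level $\beta>0$ is at most $Cm\min\{1,\beta^{-r-2}\}$. Integration against $\beta^r\,d\beta$ gives (d). ∎

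**Proposition 4.7.** *For $1<R\le\kappa$,*
$$\mathcal N(\kappa,R)\lesssim\frac{\kappa-1}{R-1}\Big(\frac\kappa R\Big)^{1/\alpha-1}.$$

*Proof.* For $\kappa\le2$ this follows from Corollary 4.4. Let $\kappa>2$, and take $K$ from Lemma 4.6 with $\varepsilon=(R/\kappa)^{1/\alpha}$. Multiply $K$ by $C_1R$, where $C_1\ge1$ is a sufficiently large constant, and keep the notation $K,H,J,E$. Then
$$E\ge\frac4{c_0}I,\qquad\xi^TH\xi\ge2\kappa .$$
The eigenvalues of $K$ now lie in $[1,CR]$, and the $\beta_j$ are unchanged.

Let $Y=H^{-1/2}JH^{-1/2}$. This skew matrix annihilates the unit vector $\xi'=H^{1/2}\xi/\|H^{1/2}\xi\|$. Since $tI+iY=H^{-1/2}EH^{-1/2}>0$, its norm is less than $t$. So there is an orthogonal matrix $O$ with first column $\xi'$ such that
$$O^T(I+Y)O=1\oplus1\oplus\bigoplus_{j=1}^{m-1}B_{y_j},\qquad0\le y_j<t .$$
The $\beta_j$ are the eigenvalues of $(tI+iY)^{-1}$. Thus (d) gives
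$$\sum_j(t-y_j)^{-r-1}\lesssim m. \tag{12}$$

Put $D=\kappa^{-1}\oplus c_0t\oplus\bigoplus_jc_0(t-y_j)I_2$, where $I_2$ now denotes the identity of size two. Then
$$\begin{aligned}OD^{-1}O^T&\le\kappa\,\xi'\xi'^T+\frac1{c_0}\big((tI+iY)^{-1}+(tI-iY)^{-1}\big)\\&=H^{1/2}\Big(\frac{\kappa\,\xi\xi^T}{\xi^TH\xi}+\frac{E^{-1}+\bar E^{-1}}{c_0}\Big)H^{1/2}\ \le\ H .\end{aligned}$$
Hence $O^TH^{-1}O\le D$.

Let $T=1\oplus1\oplus\bigoplus_jT_{y_j}$, where the first two indices have label $1$. Let $D'=\bigoplus_jc_0(t-y_j)I_{d-3}$. By Lemma 4.5 and $c_0t\le1$, a column permutation $\Psi$ of $1\oplus1\oplus\bigoplus_j\Psi_{y_j}$ satisfies
$$\Psi^TT\Psi=O^T(I+Y)O\oplus\bigoplus_jU_{y_j},\qquad\Psi^T\Big(\kappa^{-1}\oplus1\oplus\bigoplus_j\hat T_{y_j}\Big)\Psi\ge D\oplus D'.$$
Define $S$ by $\Psi^TS\Psi=O^TH^{-1}O\oplus D'$. Then $(T,S)$ is a $\kappa$-pair.

Its values are the eigenvalues of $H(I+Y)=H^{1/2}KH^{-1/2}$, together with $d-3$ copies of each number $1/(c_0(t-y_j))$. All of them are real and at least $1$. Replace them one after another by Lemma 4.2. By (9) and (12), this gives a $\kappa$-pair with values in $[1,R]$ and size at most
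$$C\,\frac R{R-1}\,m\ \lesssim\ \frac R{R-1}\Big(\frac\kappa R\Big)^{1/\alpha}\le2\,\frac{\kappa-1}{R-1}\Big(\frac\kappa R\Big)^{1/\alpha-1}.\qquad∎$$

**Theorem 4.8.** *Let $d\ge3$, $0<\rho_*\le\lambda_*^2<1$ and $n\ge C\,\Phi(\lambda_*^2)/\Phi(\rho_*)$. There is a tensor $b\in(\mathbb R^n)^{\otimes d}$ whose best rank-one approximation is unique and regular, and satisfies*
$$\frac{\sigma_2(M_{1,d})}{\sigma_1(M_{1,d})}\ge\lambda_*,\qquad\rho\le\rho_* .$$

*Proof.* Put $\kappa=1/(1-\lambda_*^2)$ and $R=1/(1-\rho_*)$. The right side in Proposition 4.7 is then $\Phi(\lambda_*^2)/\Phi(\rho_*)$. So there is a $\kappa$-pair $(T,S)$ of size at most $n-1$ with values in $[1,R]$.

Lemma 2.4 turns it into a matrix $A$ with $\operatorname{spr}G\le\rho_*$. The first index has label $1$, and $S_{11}\le1/\kappa$. Therefore
$$\|A_{d1}\|^2\ge\|\Gamma e_1\|^2=1-S_{11}\ge\lambda_*^2 .$$
Enlarge all blocks to size $n-1$ by Remark 2.5, and apply Lemmas 2.2 and 2.1. ∎

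Since $\Phi$ is increasing on $[0,1)$, Theorems 3.5 and 4.8 together prove (2).

**Corollary 4.9.** *Let $n\ge2$ and $0<\lambda_*<1$. Let $\rho_{\min}$ be the infimum of the rates at regular points with $\lambda\ge\lambda_*$ of tensors in $(\mathbb R^n)^{\otimes d}$. Then $\Phi(\rho_{\min})\asymp\Phi(\lambda_*^2)/n$. In particular,*
$$1-\rho_{\min}\asymp n^{1-2/d}(1-\lambda_*)\quad\text{if }n\le\Phi(\lambda_*^2),\qquad\rho_{\min}\asymp\frac{\Phi(\lambda_*^2)}n\quad\text{if }n\ge\Phi(\lambda_*^2).$$

*Proof.* The lower bound for $\Phi(\rho_{\min})$ is Theorem 3.5. For $n\ge C$, apply Theorem 4.8 with $\Phi(\rho_*)=C\Phi(\lambda_*^2)/n$. For $n<C$, use the pair $(1,\,1-\lambda_*^2)$. The two cases follow because $\Phi(z)\asymp(1-z)^{-1/\alpha}$ where $\Phi(z)\gtrsim1$, and $\Phi(z)\asymp z$ where $\Phi(z)\lesssim1$. ∎

### 4.3 Example 3: The ordering of the modes

For a permutation $\tau$, let $\rho_\tau$ be the rate when every sweep treats the modes in the order $\tau(1),\dots,\tau(d)$. Call $\tau$ *dihedral* if this order is a cyclic shift of $1,\dots,d$ or of $d,\dots,1$. Other orderings exist exactly when $d\ge4$.

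**Theorem 4.10.** *Let $d\ge4$ and $n\ge3$.*

(a) *At every regular point of a tensor in $(\mathbb R^n)^{\otimes d}$, any two orderings satisfy $1-\rho_{\tau'}\lesssim n^{1-2/d}(1-\rho_\tau)$.*

(b) *There is a tensor in $(\mathbb R^n)^{\otimes d}$ with a unique and regular best approximation at which $1-\rho_{\rm id}\gtrsim n^{1-2/d}(1-\rho_\tau)$ for every non-dihedral $\tau$.*

*Proof.* The number $\gamma$ does not depend on the ordering. So (a) follows from Theorem 3.5 and (4).

For (b), let $m=\lfloor(n-1)/2\rfloor$ and $K=\mathcal T((1-\zeta)^{-\alpha})$, with symmetric and skew parts $H$ and $J$. The symbol is integrable and takes values in $\Sigma$, so
$$F:=\frac2{dt}(tH+iJ)\ge0 .$$
The matrix $K$ is unit lower triangular, with $K_{jl}\gtrsim(j-l+1)^{\alpha-1}$ for $j\ge l$. Testing with the vector of ones gives $\operatorname{spr}H\gtrsim m^\alpha$.

Apply (5) to the partial sums of $\omega^{\tau(1)},\dots,\omega^{\tau(d)}$. It shows that
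$$\sum_{j\ge l}\omega^{\tau(l)-\tau(j)}=\frac d2(1-it_\tau),\qquad|t_\tau|\le t,\qquad t_{\rm id}=t .$$
If $|t_\tau|=t$, then only the term $l=1$ or only the term $l=d-1$ occurs on the right of (5). In that case consecutive numbers $\omega^{\tau(j)}$ have the constant ratio $\omega$ or $\omega^{-1}$, so $\tau$ is dihedral.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and define the real matrix $\Psi$ by
$$\Psi x=(\omega^\mu F^{1/2}x)_{\mu=1}^d,\qquad x\in\mathbb R^m .$$
Let $A_0$ be the $d\times d$ block matrix all of whose blocks are the identity of size $2m$. Then $A_0\Psi=0$. Define $A_\varepsilon>0$ by
$$A_\varepsilon^{-1}=(A_0+\varepsilon I)^{-1}+\varepsilon^{-2}\Psi\Psi^T .$$
On the range of $A_0$ this matrix equals $A_0+\varepsilon I$, and on the kernel it has norm at most $\varepsilon$. So $A_\varepsilon\to A_0$ and $\varepsilon^2A_\varepsilon^{-1}\to\Psi\Psi^T$ as $\varepsilon\to0$. The diagonal blocks tend to $I$. Both limits therefore persist when we normalise these blocks to $I$ by congruence with their inverse square roots.

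Let $L_\tau$ and $G_\tau$ be the analogues of $L$ and $G$ for the normalised matrix and the ordering $\tau$. Then $(I-G_\tau)^{-1}=A_\varepsilon^{-1}(I+L_\tau)$. Hence $\varepsilon^2\operatorname{spr}\big((I-G_\tau)^{-1}\big)$ tends to the spectral radius of
$$K_\tau:=\lim_{\varepsilon\to0}\Psi^T(I+L_\tau)\Psi=\operatorname{Re}\Big(\frac d2(1-it_\tau)F\Big)=\frac{t+t_\tau}{2t}K+\frac{t-t_\tau}{2t}K^T,$$
where the real part is taken entrywise.

We have $\operatorname{spr}K_{\rm id}=1$. For non-dihedral $\tau$, the entries of $K_\tau$ dominate those of the nonnegative matrix $cH$, so $\operatorname{spr}K_\tau\gtrsim m^\alpha$. By (4),
$$\operatorname{spr}\big((I-G_\tau)^{-1}\big)\asymp\frac1{1-\rho_\tau}.$$
Choose $\varepsilon$ small, and apply Remark 2.5 and Lemma 2.2. ∎

**Remark 4.11.** All rates in this paper are asymptotic. The extremal tensors are specially constructed, and we make no claim about typical tensors or about the number of sweeps before the rate $\rho$ is observed. The dependence of the constants on $d$ has not been optimised.

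## References

[1] A. Brauer. Limits for the characteristic roots of a matrix. IV. *Duke Math. J.*, 19:75–91, 1952.

[2] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

[3] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 127, 1999.

[4] M. Espig and A. Khachatryan. Convergence of alternating least squares optimisation for rank-one approximation to high order tensors. arXiv:1503.05431, 2015.

[5] S. Friedland, V. Mehrmann, R. Pajarola, and S. K. Suter. On best rank one approximation of tensors. arXiv:1112.5914, 2011.

[6] M. I. Gil'. *Operator Functions and Localization of Spectra*. Lecture Notes in Mathematics 1830, Springer, 2003.

[7] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

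[8] N. Hu, M. A. Iwen, D. Needell, and R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.

[9] S. Hu and G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.*, 140:993–1031, 2018.

[10] H. Jeong, M. Kong, D. Needell, W. Swartworth, and R. Ward. Nearly optimal bounds for cyclic forgetting. *Advances in Neural Information Processing Systems*, 36, 2023.

[11] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[12] I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew. Alternating least squares as moving subspace correction. arXiv:1709.07286, 2017.

[13] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[14] P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

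[15] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

[16] A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586, 2014.

[17] T. Zhang and G. H. Golub. Rank-one approximation to high order tensors. *SIAM J. Matrix Anal. Appl.*, 23:534–550, 2001.
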